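\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Mix}{Mix}

\begin{document}
\title{Abstract Neural Networks for\\ Arbitrary Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An Abstract Neural Network (ANN) has sets of weight matrices in place of single
matrices, which lets a small ANN over-approximate a large network. Sotoudeh and
Thakur build ANNs by merging blocks of nodes, and prove soundness when the
activation functions are non-negative and have a weakened intermediate value
property. We remove both hypotheses. Our construction keeps two nodes per block
and is sound on all inputs, in every abstract domain, for every activation
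function, including multivariate ones such as MaxPool. For continuous
activations and exact weight sets it is the most precise of all sound merge
rules on the same blocks, however many nodes they keep. A polyhedral version is
computable in linear time and is exact on bisimulations. On continuous
non-negative activations it is never less precise than the earlier interval
construction, and it can be exponentially more precise at equal size. We show
that one node per block cannot give this precision, and that two nodes with
octagon weights can achieve what takes arbitrarily many nodes with interval
weights. We also determine the cost of dropping each hypothesis within the
interval domain.
\end{abstract}

\section{Introduction}

Verifying a Deep Neural Network (DNN) is NP-hard~\cite{reluplex}, and the cost
of complete methods grows quickly with the number of non-linear nodes. It is
therefore useful to replace a DNN by a smaller object whose behaviors include
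those of the DNN. Prabhakar and Rahimi Afzal~\cite{inn} did this for ReLU
networks by merging blocks of nodes and putting intervals on the edges.
Sotoudeh and Thakur~\cite{ann} extended the method to all abstract domains.
Their main theorem says that it is sound if every activation function is
non-negative and has the \emph{Weakened Intermediate Value Property} (WIVP).
They also show that their algorithm can fail when an activation changes sign or
lacks the WIVP, and they leave MaxPool to future work.

Many activations change sign, among them $\tanh$, Leaky ReLU and GELU. The known
remedies modify the activation~\cite{ann}, rely on special structure such as
oddness and monotonicity~\cite{innabstract} or a Lipschitz bound~\cite{bisim},
or are valid only on an input region fixed in advance~\cite{ladner}.

This paper shows that no assumption on the activation is needed, and that
precision can improve at the same time. We parameterize the algorithm
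of~\cite{ann} by a \emph{merge rule}, which says how the values of a block are
to be recovered from the nodes replacing it. We characterize the sound rules
(Theorem~\ref{thm:criterion}) and prove the following.
\begin{itemize}
\item A one-node rule and a two-node rule are sound for every activation
function $\R^d\to\R$, every domain and every input. For continuous activations
and exact weight sets, the output set of the two-node rule is contained in that
of \emph{every} sound rule, including the rule of~\cite{ann}. This is our main
result, Theorem~\ref{thm:main}.
\item The two-node rule has a version computable in linear time. It refines the
interval construction of~\cite{inn,ann} on continuous activations of constant
sign, and loses nothing when the blocks form a bisimulation
(Theorem~\ref{thm:compact}).
\item This precision requires both the second node and a relational domain
(Theorems~\ref{thm:one} and~\ref{thm:octagon}). These two lower bounds do not
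assume that the competing network comes from a merge rule.
\item Suppose we keep to intervals and ask, as~\cite{ann} achieves, that merging
identical nodes lose nothing. Then dropping the sign condition costs exactly
one extra node. Dropping the WIVP takes $\Theta(\log k)$ nodes for a block of
size $k$ if the activation has finitely many jumps, and $k$ nodes in the worst
case (Theorem~\ref{thm:interval}).
\end{itemize}

\subsubsection{Outline}
Section~\ref{sec:motivation} explains the idea on an example, and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algorithm} gives the
algorithm. Section~\ref{sec:results} states the results for particular rules and
domains, and Section~\ref{sec:proof} proves the main theorem.
Sections~\ref{sec:related} and~\ref{sec:conclusion} cover earlier work and open
questions. The remaining proofs are in the appendices.

\section{Motivation}
\label{sec:motivation}

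Let $\phi(a)=\max(a,a/2)$ be a Leaky ReLU, and consider
\[
N_1(x)=W\,\phi\!\left(\begin{bmatrix}2\\1\\-2\end{bmatrix}x\right),
\qquad W=\begin{bmatrix}1&1&0\\0&0&1\end{bmatrix}.
\]
At $x=1$ the hidden values are $(2,1,-1)$ and the output is $(3,-1)$. The
construction of~\cite{inn,ann} replaces the hidden nodes by one node that tracks
their mean. It has incoming weight $[-2,2]$ and two outgoing weights $[0,3]$.
The two outputs of the resulting network never have opposite signs, so it misses
$N_1(1)$. This is the obstruction found in~\cite{ann}.

\subsection{Keeping the Extreme Nodes}
Suppose we keep two nodes, and let them imitate whichever hidden nodes are
largest and smallest on the current input. Imitating an existing node requires
nothing of $\phi$. Every hidden value is then a convex combination of the two
kept values:
\[
(2,1,-1)^T=2\,t+(-1)(\one-t),\qquad t=(1,\tfrac23,0)^T .
\]
So the outgoing weights $Wt$ and $W(\one-t)$ reproduce the output. To cover all
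inputs, we let $t$ range over $[0,1]^3$.

Each of the two outgoing weight vectors is now uncertain, but their sum is
always $W\one$. A domain that records this sum incurs no error from the outgoing
weights when the two kept nodes agree. Intervals cannot record it, whereas
octagons can.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Deep Neural Networks}
We allow an activation function to take several arguments.

\begin{definition}
An \emph{activation function of arity $d$} is any map $\sigma:\R^d\to\R$. A
\emph{DNN} $N$ with layer sizes $s_0,\dots,s_n$ is a list of pairs
$(W^{(i)},\sigma^{(i)})$, $1\le i\le n$, where $\sigma^{(i)}$ has some arity $d_i$
and $W^{(i)}$ is an $s_i\times s_{i-1}$ matrix with entries in $\R^{d_i}$. On input
$x$ it computes
\[
v^{(0)}=x,\qquad v^{(i)}=\sigma^{(i)}\big(W^{(i)}v^{(i-1)}\big),\qquad N(x)=v^{(n)},
\]
where $\sigma^{(i)}$ is applied to each entry. Layers $1,\dots,n-1$ are
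\emph{hidden}.
\end{definition}

With \emph{unary} activations ($d_i=1$) this is the model of~\cite{ann}. All our
upper bounds treat blocks of nodes separately, so the activation may also vary
between blocks. In particular, biases can be carried by an unmerged constant
node.

\subsection{Activation Functions}

\begin{example}
For MaxPool with windows of size $d$, take $\sigma=\max$, and let coordinate $c$
of $W_{pj}$ indicate whether $j$ is the $c$th member of window $p$. Gated units
have $\sigma(a,b)=a\,\phi(b)$. Softmax is an $\exp$ layer followed by a layer with
$\sigma(a,b)=a/b$ (say $0$ if $b=0$), where $W_{pp}=(1,1)$ and $W_{pj}=(0,1)$ for
$j\ne p$.
\end{example}

\begin{definition}
A unary $\sigma$ has \emph{constant sign} on an interval $J$ if $\sigma\ge0$ on
$J$ or $\sigma\le0$ on $J$. It has the \emph{WIVP}~\cite{ann} on $J$ if, for all
$k$ and $a_1,\dots,a_k\in J$, some $b\in[\min_j a_j,\max_j a_j]$ satisfies
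$\sigma(b)=\frac1k\sum_j\sigma(a_j)$. If $J$ is not named, it is $\R$.
\end{definition}
Continuous functions have the WIVP.

\subsection{Abstract Neural Networks}
An abstract domain~\cite{cousot} for matrices has an abstraction map $\alpha$ and
a concretization map $\gamma$ with $S\subseteq\gamma(\alpha(S))$ for every set $S$
of matrices. In the \emph{powerset} domain $\gamma(\alpha(S))=S$, and we speak of
\emph{exact weight sets}. In the \emph{interval} domain $\gamma(\alpha(S))$ is cut
out by all constraints $\pm h\le c$ on single entries that hold on $S$. The
\emph{octagon} domain~\cite{mine} adds the constraints $\pm h\pm h'\le c$ on pairs
of entries that hold on $S$.

\begin{definition}[\cite{ann}]
An \emph{ANN} $T$ is obtained from a DNN by putting an element $A^{(i)}$ of an
abstract domain in the place of each weight matrix. An \emph{instantiation} of
$T$ is a DNN with the same activations and with weights
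$H^{(i)}\in\gamma(A^{(i)})$. We write $T(x)$ for the set of outputs of all
instantiations at $x$. The ANN \emph{over-approximates} $N$ if $N(x)\in T(x)$ for
all $x\in\R^{s_0}$.
\end{definition}

An ANN over intervals is an \emph{INN}, and one over octagons is an \emph{ONN}.
The \emph{error} of $T$ at $x$ is $\sup_{y\in T(x)}\|y-N(x)\|_\infty$.

\section{Layer-Wise Abstraction with Merge Rules}
\label{sec:algorithm}

A \emph{partitioning} $\mathbb{P}$ of a DNN divides the nodes of each layer into
\emph{blocks}. Blocks of the input and output layers are singletons.

\begin{definition}
A \emph{merge rule with $r$ nodes} for a block of size $k$ is a non-empty bounded
set $K\subseteq\R^{k\times r}$. Singleton blocks always use the rule $\{[1]\}$.
\end{definition}

A matrix $E\in K$ is one permitted way to rebuild $k$ values from $r$ values. We
use four rules:
\[
\begin{array}{lll}
\text{\emph{mean}:} & \{[\,t\,] : t\ge0,\ \sum_j t_j=k\}, & r=1,\\[3pt]
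\text{\emph{peak}:} & \{[\,t\,] : t\in[-1,1]^k\}, & r=1,\\[3pt]
\text{\emph{envelope}:}\quad & \{[\,t\;\;\one-t\,] : t\in[0,1]^k\}, & r=2,\\[3pt]
\text{\emph{twin}:} & \{[\,\one\;\;t\,] : \sum_j t_j=0,\ \|t\|_1\le k\},\quad & r=2.
\end{array}
\]

Suppose each block $B$ has been given a rule $K_B$ with $r_B$ nodes. For layer
$i$ we define two sets of block-diagonal matrices, with one $|B|\times r_B$
diagonal block for each block $B$ of the layer. In $\cE^{(i)}$ that diagonal
block is any member of $K_B$. In $\cD^{(i)}$ it is any matrix whose columns are
probability vectors. For $i=0$ and $i=n$, both sets contain only the identity.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A DNN $N$, a partitioning $\mathbb{P}$, a rule for each block, and a domain for each layer.}
\For{$i=1,\dots,n$}{
  $S^{(i)}\gets\{D^TW^{(i)}E : D\in\cD^{(i)},\ E\in\cE^{(i-1)}\}$\;
  $A^{(i)}\gets\alpha(S^{(i)})$\;
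}
\Return{the ANN with weights $A^{(i)}$ and activations $\sigma^{(i)}$}\;
\caption{Layer-wise abstraction with merge rules}
\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} builds an ANN from these sets. With the mean rule it is
exactly Algorithm~3 of~\cite{ann}. Its soundness is decided by a condition on a
single block.

\begin{definition}
A rule $K\subseteq\R^{k\times r}$ \emph{covers} $\sigma:\R^d\to\R$ if, for every
$a=(a_1,\dots,a_k)\in(\R^d)^k$, there are $b_1,\dots,b_r\in\conv\{a_1,\dots,a_k\}$
and $E\in K$ with $\sigma(a)=E\,\sigma(b)$.
\end{definition}

\begin{theorem}
\label{thm:criterion}
If every rule covers the activation of its layer, then in any domains the output
of Algorithm~\ref{alg:main} over-approximates $N$. Conversely, if $K$ does not
cover $\sigma$, then there is a DNN with one hidden $\sigma$-layer which is not
over-approximated by the ANN built from $K$ with exact weight sets.
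\end{theorem}
We prove this in Section~\ref{sec:proof}. In view of it, we also call a covering
rule \emph{sound}.

\subsection{Computability}
\label{sec:compute}
The sets $S^{(i)}$ are usually infinite, but a few statistics of $W=W^{(i)}$ are
enough to enclose them well. Assume unary activations. For a block $Q$ of layer
$i$ and a block $B$ of layer $i-1$, put
\[
s^-_{QB}=\min_{p\in Q}\sum_{j\in B}W_{pj},\qquad
s^+_{QB}=\max_{p\in Q}\sum_{j\in B}W_{pj},\qquad
m_{QB}=\max_{p\in Q}\sum_{j\in B}|W_{pj}|,
\]
\[
I_{QB}=|B|\cdot\Big[\min_{p\in Q,\,j\in B}W_{pj},\ \max_{p\in Q,\,j\in B}W_{pj}\Big].
\]
The INN of~\cite{inn,ann}, which we denote by $T_{\mathrm{mean}}$, has weight
$I_{QB}$ on the edge from $B$ to $Q$. For $|B|\ge2$, the INN of the peak rule has
weight $[-m_{QB},m_{QB}]$ there.

\begin{definition}
The \emph{compact envelope ANN} $T_c$ has the activations of $N$, one node for
each singleton block, and two nodes for each other block. A matrix is allowed in
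layer $i$ if there are numbers $\tau_B\in[0,1]$, one for each block $B$ of layer
$i-1$, such that for every block $Q$ and each abstract node of $Q$, the weights
$h_1,h_2$ entering that node from $B$ satisfy
\begin{align}
&s^-_{QB}\le h_1+h_2\le s^+_{QB},\qquad |h_1-h_2|\le m_{QB},\label{eq:oct}\\
&h_1\in\tau_B I_{QB},\qquad h_2\in(1-\tau_B)I_{QB}.\label{eq:tau}
\end{align}
For a singleton $B$ there is only the weight $h_1$, and we set $h_2=0$, $\tau_B=1$.
\end{definition}

These constraints are linear in $(h,\tau)$, so the allowed matrices form a
polytope. There are $O(1)$ constraints for each pair of blocks, and they are
computed with a number of arithmetic operations linear in the number of weights
of $N$.

\subsection{Walkthrough Example}
\begin{example}
Merge the three hidden nodes of $N_1$. Both hidden nodes of $T_c$ have incoming
weight in $[-2,2]$. The weights into the first output satisfy $h_1+h_2=2$ and
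$|h_1-h_2|\le2$. Those into the second satisfy $h_1+h_2=1$ and $|h_1-h_2|\le1$. For
both, $h_1\in[0,3\tau]$ and $h_2\in[0,3-3\tau]$. The instantiation
\[
x\mapsto\begin{bmatrix}5/3&1/3\\0&1\end{bmatrix}
\phi\!\left(\begin{bmatrix}2\\-2\end{bmatrix}x\right)
\]
is allowed, with $\tau=5/9$, and maps $1$ to $(3,-1)=N_1(1)$.
\end{example}

\section{Merge Rules: Instantiations and Examples}
\label{sec:results}

\subsection{Arbitrary Domains with Arbitrary Activation Functions}
Merging forgets which incoming weights of a block go with which outgoing
weights. The next definition describes the resulting loss.

\begin{definition}
A \emph{mixing} of $N$ under $\mathbb{P}$ is a DNN obtained by replacing each row
of each $W^{(i)}$ by a convex combination of the rows in its block. We write
$\Mix(x)$ for the set of outputs of all mixings at $x$.
\end{definition}

Our main theorem gives soundness without hypotheses. It also says that every
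sound rule suffers this loss, and that the envelope rule suffers no other.

\begin{theorem}
\label{thm:main}
Let $N$ be a DNN with arbitrary activation functions of arbitrary arities, and
let $\mathbb{P}$ be any partitioning.
\begin{enumerate}
\item[(i)] With the peak rule or the envelope rule, and in any domains, the
output of Algorithm~\ref{alg:main} over-approximates $N$.
\item[(ii)] Suppose the hidden activations are continuous. Let $T^*$ be built from
the envelope rule with exact weight sets. Let $T$ be built on $\mathbb{P}$ from any
sound rules, with any numbers of nodes and in any domains. Then
\[
T^*(x)=\Mix(x)\subseteq T(x)\qquad\text{for every input }x.
\]
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:proof}. There is no conflict with the necessary
conditions of~\cite{ann}, because those concern the mean rule.

\begin{remark}
For unary activations, polyhedra suffice to realize $T^*$. Split each layer into
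a layer with weights $W^{(i)}E$ and identity activation, followed by a layer with
weights $D^T$ and activation $\sigma^{(i)}$. Both weight sets are polytopes, the
output sets are unchanged, and only linear nodes have been added.
\end{remark}

\subsection{Polyhedra and Octagons with the Envelope Rule}
For layer $i$, with $Q$ and $B$ as in Section~\ref{sec:compute}, let
\[
\delta_i=\max_Q\sum_B(s^+_{QB}-s^-_{QB}),\qquad \Lambda_i=\max_Q\sum_B m_{QB}.
\]
The partitioning is a \emph{bisimulation} in the sense of
Prabhakar~\cite{bisim} exactly when all $\delta_i$ vanish.

\begin{theorem}
\label{thm:compact}
Let $N$ have arbitrary unary activations.
\begin{enumerate}
\item[(i)] $T_c$ over-approximates $N$.
\item[(ii)] If the hidden activations are continuous and of constant sign, then
$T_c(x)\subseteq T_{\mathrm{mean}}(x)$ for all $x$.
\item[(iii)] If $\mathbb{P}$ is a bisimulation, then $T_c(x)=\{N(x)\}$ for all $x$.
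\item[(iv)] If each $\sigma^{(i)}$ is $L_i$-Lipschitz, then the error of $T_c$ at $x$
is at most $\varepsilon_n$, where $\varepsilon_0=0$ and
$\varepsilon_i=L_i\big(\delta_i\|v^{(i-1)}\|_\infty+(\Lambda_i+\delta_i)\varepsilon_{i-1}\big)$.
\end{enumerate}
Parts (i), (iii) and (iv) also hold for the ONN built from the envelope rule.
\end{theorem}
The proof is in Appendix~\ref{app:compact}. For higher arities one imposes
\eqref{eq:oct} and \eqref{eq:tau} on each coordinate of the weights, and the proof
of (i) is unchanged.

The gain over the mean rule can be exponential in the depth, even if the mean
rule gets as many nodes, its choice of partitioning, and its choice of domain.

\begin{example}
Take the ReLU network with layer sizes $1,k,\dots,k,1$ and weights
$W^{(1)}=\one$, $W^{(n)}=\one^T$, and identity matrices in between. One block per
hidden layer is a bisimulation. So $T_c$ has two nodes per hidden layer, and
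$T_c(1)=\{k\}$.

Now apply the mean rule with at most $m$ blocks per hidden layer. Let $B_i(j)$ be
the block of node $j$ in layer $i$. The harmonic mean of $|B_i(j)|$ over $j$ is at
least $k/m$, and hence so is the geometric mean. Thus some $j$ has
$\prod_{i=1}^{n-1}|B_i(j)|\ge(k/m)^{n-1}$. In every $D$ and $E$, concentrate the
column of the block containing $j$ on $j$. All weights of this instantiation are
non-negative, and the path through these blocks has weight $\prod_i|B_i(j)|$. So
in any domain the output set at $1$ contains a value of at least $(k/m)^{n-1}$.
\end{example}

\subsubsection{Necessary Condition: Two Nodes}
By Theorem~\ref{thm:main}(i), one node per block is enough for soundness. It is
not enough for this precision, even when the merged nodes have almost the same
incoming weights.

\begin{theorem}
\label{thm:one}
Let $\sigma:\R\to\R$ be non-constant. There are $c>0$ and $x^*\in\R^2$ such that
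the following holds for all $k\ge2$ and $\epsilon>0$. Let
\[
N(x_1,x_2)=\big(\sigma(x_1+\epsilon x_2),\sigma(x_1),\dots,\sigma(x_1)\big)\in\R^k,
\]
viewed as one hidden block of $k$ nodes followed by an identity layer. The
envelope ONN has error $0$ at $x^*$. Every ANN with layer sizes $2,1,k$ and
identity output activation that over-approximates $N$ has error at least $c$ at
$x^*$, whatever its domains and hidden activation.
\end{theorem}
The proof is in Appendix~\ref{app:one}.

\subsubsection{Necessary Condition: Relational Weights}
Extra nodes cannot in general make up for the lack of constraints between
weights. The next theorem applies, for example, to $\tanh$ and the sigmoid.

\begin{theorem}
\label{thm:octagon}
Let $\sigma:\R\to\R$ be bounded and monotone, with $\sigma(a)\ne\sigma(b)$. For
$k\ge2$ let $N(t,x)=(\sigma(t+x_1),\dots,\sigma(t+x_k))$, viewed as one hidden block
followed by an identity layer. Put $X_R=\{-R,R\}\times\{a,b\}^k$.
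\begin{enumerate}
\item[(i)] The envelope ONN has two hidden nodes, and its maximum error on $X_R$
tends to $0$ as $R\to\infty$.
\item[(ii)] Let $T$ be any INN over-approximating $N$ that has one hidden layer of
fewer than $k$ nodes, a monotone hidden activation, and identity output
activation. For every $R>0$, its maximum error on $X_R$ is at least
$|\sigma(a)-\sigma(b)|/4$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:octagon}.

\subsection{Interval Domain with Sign Changes and Discontinuities}
With intervals we can still ask that merging \emph{identical} nodes lose nothing.
Consider $k$ hidden nodes whose incoming and outgoing weights are all $1$, so that
$N(x)=k\sigma(x)$. The INN built from a rule $K$ outputs $\sigma(x)\sum_l J_l$, where
$J_l$ is the interval hull of the $l$th column sums of the matrices in $K$. If
$\sigma(x)\ne0$, this equals $\{N(x)\}$ precisely for the following rules.

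\begin{definition}
A rule $K\subseteq\R^{k\times r}$ is \emph{balanced} if all its matrices have the same
column sums $n_1,\dots,n_r$, and $\sum_l n_l=k$. For unary $\sigma$, let
$\rho_\sigma(k)$ be the least number of nodes of a balanced rule for blocks of size
$k$ that covers $\sigma$.
\end{definition}

The mean and twin rules are balanced, and the peak rule is not. The rule
consisting of the identity matrix shows that $\rho_\sigma(k)\le k$. Let $g_p(k)$ be
the number of steps that $R\mapsto\lfloor(1-1/p)R\rfloor$ takes to reach $0$ from
$k$. Then
\[
g_1(k)=1,\qquad g_2(k)=\lceil\log_2(k+1)\rceil,\qquad g_p(k)\le1+p\ln k .
\]

\begin{theorem}
\label{thm:interval}
Let $\sigma:\R\to\R$.
\begin{enumerate}
\item[(i)] Suppose $\R$ is a union of $p$ disjoint intervals (points allowed), on
each of which $\sigma$ has the WIVP. Then $\rho_\sigma(k)\le g_p(k)+1$, and for $p=1$
the twin rule covers $\sigma$. If $\sigma$ also has constant sign on each of the
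intervals, then $\rho_\sigma(k)\le g_p(k)$.
\item[(ii)] $\rho_\sigma(k)=1$ for all $k$ if and only if $\sigma$ has the WIVP and
constant sign.
\item[(iii)] If at some point $\sigma$ has a finite one-sided limit different from
its value, then $\rho_\sigma(k)\ge\lceil\log_2(k+1)\rceil$.
\item[(iv)] For $\sigma(x)=2^{\lfloor x\rfloor^2}$ we have $\rho_\sigma(k)=k$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:interval}.

\begin{example}
The threshold function equal to $x$ for $x\ge1$ and to $0$ otherwise is used as a
counterexample in~\cite{ann}. By (i) and (iii), it has
$\rho_\sigma(k)=\lceil\log_2(k+1)\rceil$.
\end{example}

\subsubsection{Handling Sign Changes with One Extra Node}
The twin rule gives a simple repair of $T_{\mathrm{mean}}$. Let $\mu$ be the midpoint
of $I_{QB}$, and let $p\in Q$. We have $\sum_{j\in B}W_{pj}\in I_{QB}$. If
$\sum_jt_j=0$ and $\|t\|_1\le|B|$, we also have
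\[
\sum_{j\in B}W_{pj}t_j=\sum_{j\in B}\big(W_{pj}-\mu/|B|\big)t_j\in I_{QB}-\mu .
\]
So $T_{\mathrm{mean}}$ becomes sound for every continuous unary activation once each
merged node is duplicated and the outgoing intervals of the duplicate are
re-centered at zero.

One twin can even serve a whole layer. Let its column of $D$ be any probability
vector on the layer, and let its column of $E$ be any concatenation of admissible
vectors $t$ of the blocks. Appendix~\ref{app:interval} checks that this is sound.
It costs one node per layer, as does the shifting construction
of~\cite[Theorem~4]{ann}, but it leaves the activation unchanged and needs no lower
bound on its values.

\section{Proof of Soundness and Optimality}
\label{sec:proof}

Soundness follows the layer-by-layer scheme of~\cite{inn,ann}. The invariant used
there is that each abstract node holds the mean of its block. Ours is that the
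concrete values can be rebuilt from the abstract ones by a matrix in $\cE^{(i)}$.
For optimality we run the argument backwards, rebuilding a mixing from an
arbitrary instantiation.

\subsection{Covering Rules}

\begin{lemma}
\label{lem:inst}
Suppose every rule covers the activation of its layer. For every input $x$ there
are $H^{(i)}\in S^{(i)}$ such that the DNN with layers $(H^{(i)},\sigma^{(i)})$ maps $x$
to $N(x)$.
\end{lemma}
\begin{proof}
Let $w^{(i)}=W^{(i)}v^{(i-1)}$. Apply the covering property to the entries of
$w^{(i)}$ in each block; the rule $\{[1]\}$ covers every activation. Collect the
convex coefficients of the points $b_l$ into $D_i\in\cD^{(i)}$ and the matrices $E$
into $E_i\in\cE^{(i)}$. Then
\begin{equation}
\label{eq:rebuild}
E_i\,\sigma^{(i)}\big(D_i^Tw^{(i)}\big)=v^{(i)} .
\end{equation}
Let $E_0$ be the identity and $H^{(i)}=D_i^TW^{(i)}E_{i-1}$. Let $u^{(i)}$ be the layer
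values of this DNN at $x$. We show by induction that $E_iu^{(i)}=v^{(i)}$. This holds
for $i=0$. If it holds for $i-1$, then $H^{(i)}u^{(i-1)}=D_i^Tw^{(i)}$, and
\eqref{eq:rebuild} gives it for $i$. Since $E_n$ is the identity, $u^{(n)}=N(x)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:criterion}]
The first claim follows from Lemma~\ref{lem:inst}, since
$S^{(i)}\subseteq\gamma(A^{(i)})$. For the converse, let $a\in(\R^d)^k$ violate the
covering property. Let $N$ have first layer $(a,\sigma)$, with $a$ read as a column,
followed by the identity layer on $\R^k$. Merge all hidden nodes using $K$. Then
$T(1)$ is the set of all $E\sigma(b)$ with $E\in K$ and
$b_l\in\conv\{a_1,\dots,a_k\}$, which does not contain $N(1)=\sigma(a)$. \qed
\end{proof}

\begin{lemma}
\label{lem:cover}
The peak and envelope rules cover every activation function. The mean rule covers
every unary activation with the WIVP and constant sign.
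\end{lemma}
\begin{proof}
Given $a$, let $v=\sigma(a)\in\R^k$.

\emph{Peak.} Choose $p$ maximizing $|v_p|$, and put $b_1=a_p$. Take $t=v/v_p$, or
$t=0$ if $v_p=0$. Then $t\in[-1,1]^k$ and $v=v_pt$.

\emph{Envelope.} Choose $p$ maximizing $v_p$ and $q$ minimizing $v_q$, and put
$(b_1,b_2)=(a_p,a_q)$. Each $v_j$ lies in $[v_q,v_p]$, so $v_j=t_jv_p+(1-t_j)v_q$ for
some $t_j\in[0,1]$.

\emph{Mean.} The WIVP gives $b_1\in\conv\{a_j\}$ such that $\sigma(b_1)$ is the mean
$\bar v$ of the entries of $v$. If $\bar v\ne0$, then $t=v/\bar v$ is non-negative with
sum $k$. If $\bar v=0$, then $v=0$ by constant sign, and we take $t=\one$. \qed
\end{proof}
The last case recovers the soundness theorem of~\cite{ann}.

\subsection{Proof of the Main Theorem}
The weights of a mixing are the matrices $M_iW^{(i)}$, where $M_i$ is block-diagonal
and its rows are probability vectors.

\begin{lemma}
\label{lem:lower}
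If $T$ is built from sound rules, then $\Mix(x)\subseteq T(x)$ for all $x$.
\end{lemma}
\begin{proof}
Let $N'$ be a mixing. For $D\in\cD^{(i)}$ we have
$D^T(M_iW^{(i)})E=(M_i^TD)^TW^{(i)}E$. The matrix $M_i^T$ maps probability vectors
supported on a block to probability vectors supported on the same block, so
$M_i^TD\in\cD^{(i)}$. Hence each set $S^{(i)}$ computed for $N'$ is contained in the one
computed for $N$. Since $N'$ has the same activations as $N$,
Lemma~\ref{lem:inst} applies to $N'$. It gives an instantiation of $T$ with output
$N'(x)$. \qed
\end{proof}

\begin{lemma}
\label{lem:upper}
If the hidden activations are continuous, then $T^*(x)\subseteq\Mix(x)$ for all $x$.
\end{lemma}
\begin{proof}
Take an instantiation $H^{(i)}=D_i^TW^{(i)}E_{i-1}$ of $T^*$, with layer values
$u^{(i)}$ at $x$. Let $E_n$ be the identity and put $y^{(i)}=E_iu^{(i)}$. Then
$y^{(0)}=x$ and $y^{(n)}=u^{(n)}$. So it suffices to find matrices $M_i$ as above with
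\[
y^{(i)}=\sigma^{(i)}\big(M_iW^{(i)}y^{(i-1)}\big).
\]
Fix $i$ and write $w=W^{(i)}y^{(i-1)}$, so that $u^{(i)}=\sigma^{(i)}(D_i^Tw)$. For a
singleton block $\{j\}$ we have $y^{(i)}_j=\sigma^{(i)}(w_j)$, as required.

Any other block $B$ is hidden. Let $C=\conv\{w_j:j\in B\}$. By continuity
$\sigma^{(i)}(C)$ is an interval, and it contains the values of both abstract nodes of
$B$. By the form of the envelope rule, each $y^{(i)}_j$ with $j\in B$ is a convex
combination of these two values. Hence $y^{(i)}_j=\sigma^{(i)}(c_j)$ for some $c_j\in C$.
Let row $j$ of $M_i$ consist of convex coefficients of $c_j$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:criterion} and Lemma~\ref{lem:cover}. For part
(ii), Lemma~\ref{lem:lower} gives $\Mix(x)\subseteq T(x)$. The envelope rule is sound, so
it also gives $\Mix(x)\subseteq T^*(x)$. Lemma~\ref{lem:upper} gives the reverse
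inclusion. \qed
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is that of Sotoudeh and Thakur~\cite{ann}, which builds on
Prabhakar and Rahimi Afzal~\cite{inn}. We take from it the notion of an ANN, the
WIVP, and the form $D^TWE$ of a merged matrix. For activations outside its
hypotheses, it proposes shifting the activation on a region where a lower bound is
known, or making the activation set-valued. It defines ONNs but does not compare
their size with that of INNs, as Theorem~\ref{thm:octagon} does.

Boudardara et al.~\cite{boudardara,innabstract} construct INNs for ReLU and for odd
monotone activations such as $\tanh$. They sum the absolute values of outgoing
weights, and the interval form of our peak rule is close to that idea. Elboher et
al.~\cite{elboher} merge ReLU nodes into nodes that bound a group from above or from
below. Keeping an upper and a lower variable for each block also underlies the
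differential hulls of Tschaikowski and Tribastone~\cite{hulls} for differential
equations. The envelope rule shares this idea. It differs in that the two nodes
imitate actual nodes and have coupled outgoing weights, so the output vector is
reproduced exactly for any activation.

Prabhakar~\cite{bisim} introduced bisimulations of networks, and bounded the
deviation of approximate quotients under Lipschitz activations. The recursion in
Theorem~\ref{thm:compact}(iv) is modeled on that analysis. Those quotients are
concrete networks, whereas $T_c$ contains the true output for every partitioning and
every activation.

Other reductions depend on the inputs of interest. Ladner and
Althoff~\cite{ladner} handle general element-wise activations by computing bounds on
a given input set and replacing nodes by interval error terms. Ostrovsky et
al.~\cite{ostrovsky} use computed bounds to prune networks with max-pooling, and
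Ashok et al.~\cite{deepabstract} cluster nodes by their values on data. Such methods
can be more precise on their own inputs, and they lie outside the scope of
Theorem~\ref{thm:main}(ii). Our ANNs are computed from the weights alone and are valid
on all inputs.

\section{Conclusion and Future Directions}
\label{sec:conclusion}

Layer-wise abstraction can be made sound with no condition on the activation
functions. For continuous activations, two nodes per block give the best precision
that any merge rule can reach, and a polyhedral relaxation of this optimum can be
computed in linear time. The WIVP and constant sign together characterize when a
balanced rule can make do with one node.

Our optimality result is for a fixed partitioning, and we have not studied how to
choose one. We have also not measured verification times. Because the weights of
$T_c$ are coupled, solver encodings for INNs would have to be extended to use its
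full precision. Finally, Theorem~\ref{thm:octagon} concerns bounded activations and one
hidden layer. We do not know how far the separation extends to deeper INNs.

\begin{thebibliography}{13}
\bibitem{deepabstract} Ashok, P., Hashemi, V., K\v{r}et\'insk\'y, J., Mohr, S.:
DeepAbstract: Neural network abstraction for accelerating verification. In: ATVA (2020)
\bibitem{boudardara} Boudardara, F., Boussif, A., Meyer, P.J., Ghazel, M.: Interval
weight-based abstraction for neural network verification. In: SAFECOMP Workshops (2022)
\bibitem{innabstract} Boudardara, F., Boussif, A., Meyer, P.J., Ghazel, M.: INNAbstract:
An INN-based abstraction method for large-scale neural network verification. IEEE Trans.
Neural Netw. Learn. Syst. (2023)
\bibitem{cousot} Cousot, P., Cousot, R.: Abstract interpretation: A unified lattice model
for static analysis of programs by construction or approximation of fixpoints. In: POPL (1977)
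\bibitem{elboher} Elboher, Y.Y., Gottschlich, J., Katz, G.: An abstraction-based framework
for neural network verification. In: CAV (2020)
\bibitem{reluplex} Katz, G., Barrett, C., Dill, D.L., Julian, K., Kochenderfer, M.J.:
Reluplex: An efficient SMT solver for verifying deep neural networks. In: CAV (2017)
\bibitem{ladner} Ladner, T., Althoff, M.: Fully automatic neural network reduction for
formal verification. arXiv:2305.01932
\bibitem{mine} Min\'e, A.: The octagon abstract domain. Higher-Order Symb. Comput.
\textbf{19}(1), 31--100 (2006)
\bibitem{ostrovsky} Ostrovsky, M., Barrett, C., Katz, G.: An abstraction-refinement
approach to verifying convolutional neural networks. In: ATVA (2022)
\bibitem{bisim} Prabhakar, P.: Bisimulations for neural network reduction. In: VMCAI
(2022). arXiv:2110.03726
\bibitem{inn} Prabhakar, P., Rahimi Afzal, Z.: Abstraction based output range analysis for
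neural networks. In: NeurIPS (2019)
\bibitem{ann} Sotoudeh, M., Thakur, A.V.: Abstract neural networks. In: SAS (2020).
arXiv:2009.05660
\bibitem{hulls} Tschaikowski, M., Tribastone, M.: Approximate reduction of heterogenous
nonlinear models with differential hulls. IEEE Trans. Autom. Control \textbf{61}(4),
1099--1104 (2016)
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:compact}}
\label{app:compact}

We write $u_{B,1},u_{B,2}$ for the values of the abstract nodes of a block $B$. For a
singleton we set $u_{B,2}=u_{B,1}$, which is harmless because $h_2=0$.

\paragraph{Part (i).}
By Lemmas~\ref{lem:inst} and~\ref{lem:cover}, it suffices to show that every matrix
$D^TWE$ of the envelope rule is allowed in $T_c$. Let $t$ be the parameter of $E$ on a
block $B$, with $t=1$ for a singleton. Let $\pi$ be the column of $D$ for an abstract
node of $Q$. Then
\[
h_1=\sum_{p\in Q}\pi_p\sum_{j\in B}W_{pj}t_j,\qquad
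h_2=\sum_{p\in Q}\pi_p\sum_{j\in B}W_{pj}(1-t_j).
\]
So $h_1+h_2$ is a convex combination of the sums $\sum_{j\in B}W_{pj}$. Also
$|h_1-h_2|\le m_{QB}$, because $|2t_j-1|\le1$. This is \eqref{eq:oct}. Bounding each
$W_{pj}$ by its minimum and maximum over $Q\times B$ gives \eqref{eq:tau} with
$\tau_B=\frac1{|B|}\sum_jt_j$, which does not depend on the target node.

\paragraph{Part (ii).}
Fix an instantiation of $T_c$, numbers $\tau_B$ witnessing it, and an input $x$. Set
$\tau_B=1$ on the output layer. For every block put
\[
z_B=\tau_Bu_{B,1}+(1-\tau_B)u_{B,2}.
\]
On the input layer $z=x$, and on the output layer $z$ is the output of the
instantiation. We show that the $z_B$ are the node values of an instantiation of
$T_{\mathrm{mean}}$.

Consider the weights from $B$ into an abstract node of $Q$. By \eqref{eq:tau},
$h_1=\tau_Bc_1$ and $h_2=(1-\tau_B)c_2$ with $c_1,c_2\in I_{QB}$. The numbers
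$\tau_Bu_{B,1}$ and $(1-\tau_B)u_{B,2}$ do not have opposite signs. For a singleton the
second is zero, and otherwise the activation has constant sign. Hence
\[
h_1u_{B,1}+h_2u_{B,2}=c\,z_B
\]
for some convex combination $c$ of $c_1$ and $c_2$, and $c\in I_{QB}$.

So the pre-activation of each abstract node of $Q$ lies in the interval
$J_Q=\sum_BI_{QB}\,z_B$. It follows that $z_Q\in\sigma^{(i)}(J_Q)$. This is immediate if
$Q$ is a singleton, and otherwise holds because $\sigma^{(i)}(J_Q)$ is an interval.
Thus $z_Q=\sigma^{(i)}(\sum_Bc_{QB}z_B)$ for some $c_{QB}\in I_{QB}$. The weights of an INN
can be chosen independently, so these choices form an instantiation of
$T_{\mathrm{mean}}$.

\paragraph{Parts (iii) and (iv).}
We use only \eqref{eq:oct}. These constraints are octagonal and hold on $S^{(i)}$, so
they hold in the envelope ONN as well. That ONN is sound by Theorem~\ref{thm:main}.

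Fix an instantiation and an input. Let $e_i$ be the maximum of $|u_{B,l}-v^{(i)}_j|$
over blocks $B$ of layer $i$, $j\in B$ and $l\in\{1,2\}$. Then $e_0=0$. Now fix $i\ge1$,
write $v=v^{(i-1)}$ and $e=e_{i-1}$, and take a block $B$ of layer $i-1$. Put
$\bar u=(u_{B,1}+u_{B,2})/2$ and $\theta=(u_{B,1}-u_{B,2})/2$. For $j\in B$,
\[
|v_j-\bar u|+|\theta|=\max_l|v_j-u_{B,l}|\le e,
\]
and in particular $|\bar u|\le\|v\|_\infty+e$. For $p\in Q$ and either abstract node of
$Q$,
\begin{align*}
&h_1u_{B,1}+h_2u_{B,2}-\sum_{j\in B}W_{pj}v_j\\
&\qquad=\Big(h_1+h_2-\sum_{j\in B}W_{pj}\Big)\bar u+(h_1-h_2)\theta
-\sum_{j\in B}W_{pj}(v_j-\bar u).
\end{align*}
By \eqref{eq:oct}, the absolute value of this is at most
\[
(s^+_{QB}-s^-_{QB})(\|v\|_\infty+e)+m_{QB}|\theta|+m_{QB}(e-|\theta|).
\]
Summing over $B$, the pre-activations of the abstract node and of $p$ differ by at
most $\delta_i\|v\|_\infty+(\Lambda_i+\delta_i)e_{i-1}$.

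If all $\delta_i$ vanish, induction shows that the pre-activations coincide and
$e_i=0$, whatever the activations are. This proves (iii). For Lipschitz activations,
induction gives $e_i\le\varepsilon_i$, which proves (iv). \qed

\section{Proof of Theorem~\ref{thm:one}}
\label{app:one}

Choose $a$ with $\sigma(a)\ne0$ and $b$ with $\sigma(b)\ne\sigma(a)$. The point
$(\sigma(a),\sigma(a))$ is not on the line spanned by $(\sigma(b),\sigma(a))$. Let $c>0$ be
its $\ell_\infty$ distance from that line, and let $x^*=(a,0)$.

In every instantiation of the envelope ONN, both hidden nodes give weight $1$ to
$x_1$, and the two weights into each output sum to $1$. So the output at $x^*$ is
$\sigma(a)\one=N(x^*)$.

Let $T$ have one hidden node and over-approximate $N$. At $(a,(b-a)/\epsilon)$ the DNN
outputs the non-zero vector $y=(\sigma(b),\sigma(a),\dots,\sigma(a))$. So $T$ has an
instantiation whose second weight matrix, a single column, is a multiple of $y$. The
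output of this instantiation at $x^*$ is also a multiple of $y$. Its first two
coordinates show that it is at distance at least $c$ from $\sigma(a)\one$. \qed

\section{Proof of Theorem~\ref{thm:octagon}}
\label{app:octagon}

\paragraph{Part (i).}
In every instantiation, each hidden pre-activation has the form $t+\sum_jc_jx_j$ with
$c_j\in[0,1]$. By \eqref{eq:oct}, the weights into each output satisfy $h_1+h_2=1$ and
$|h_1-h_2|\le1$, so each output is a convex combination of the two hidden values.
Since $\sigma$ is bounded and monotone, it has finite limits at $\pm\infty$. As
$t\to\pm\infty$, every output coordinate of $N$ and of every instantiation tends to the
corresponding limit. The convergence is uniform over instantiations and over
$x\in\{a,b\}^k$.

\paragraph{Part (ii).}
Let $T$ have $r<k$ hidden nodes and hidden activation $\phi$. Let $\eta$ be its maximum
error on $X_R$, which we may assume finite. Let $\Omega$ and $M$ be the $k\times r$
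matrices of the widths and midpoints of the second-layer intervals. For an unbounded
interval the width is $\infty$ and any of its points serves as midpoint. We use
$\infty\cdot0=0$. Absolute values and inequalities of vectors are entrywise.

Fix $x\in\{a,b\}^k$. By soundness, some instantiation $(H^{(1)},H^{(2)})$ satisfies
$N(0,x)=H^{(2)}z$, where $z=\phi(H^{(1)}(0,x))$. Put $z^\pm=\phi(H^{(1)}(\pm R,x))$. If we
keep $H^{(1)}$ and vary the second matrix, output $j$ at $(\pm R,x)$ sweeps an interval of
length $(\Omega|z^\pm|)_j$. Hence $\Omega|z^\pm|\le2\eta\one$.

The point $(0,x)$ is the midpoint of $(R,x)$ and $(-R,x)$, and $\phi$ is monotone. So
each $z_l$ lies between $z^-_l$ and $z^+_l$, which gives $|z|\le|z^+|+|z^-|$. Therefore
\[
|N(0,x)-Mz|=|(H^{(2)}-M)z|\le\tfrac12\,\Omega|z|\le2\eta\one .
\]
As $r<k$, there is $y\in\R^k$ with $y^TM=0$ and $\|y\|_1=1$. Then $|y^TN(0,x)|\le2\eta$ for
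all $x\in\{a,b\}^k$. Choose $(x_j,x'_j)=(a,b)$ where $y_j\ge0$, and $(x_j,x'_j)=(b,a)$
elsewhere. We obtain
\[
|\sigma(a)-\sigma(b)|=\big|y^T\big(N(0,x)-N(0,x')\big)\big|\le4\eta ,
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:interval}}
\label{app:interval}

\paragraph{Part (i).}
Let $g=g_p(k)$ and $R_0=k$. For $l=1,\dots,g$ put $n_l=\lceil R_{l-1}/p\rceil$ and
$R_l=R_{l-1}-n_l=\lfloor(1-1/p)R_{l-1}\rfloor$. Then $\sum_ln_l=k$, and the $n_l$ depend only
on $k$ and $p$.

Given $a\in\R^k$, let $v=\sigma(a)$. We split the indices into groups $G_1,\dots,G_g$. At
step $l$ there are $R_{l-1}$ unused indices, so at least $n_l$ of them have $a_j$ in the
same one of the $p$ intervals. Let $G_l$ consist of $n_l$ such indices. By the WIVP there
is $b_l\in\conv\{a_j:j\in G_l\}$ such that $\sigma(b_l)$ is the mean of $v$ on $G_l$.

Suppose first that $\sigma$ has constant sign on each interval. If $\sigma(b_l)\ne0$, let
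column $l$ of $E$ equal $v_j/\sigma(b_l)$ for $j\in G_l$ and $0$ elsewhere. Otherwise $v$
vanishes on $G_l$, and we take the indicator vector $\one_{G_l}$. Then $v=E\sigma(b)$. So
the balanced rule consisting of all non-negative matrices with column sums
$n_1,\dots,n_g$ covers $\sigma$.

In general, take $\one_{G_l}$ as column $l$, and consider the remainder
$\xi=v-\sum_l\sigma(b_l)\one_{G_l}$. Its entries sum to zero. It is the projection of $v$
onto the orthogonal complement of the vectors $\one_{G_l}$. If $q$ maximizes $|v_q|$, we
therefore have
\[
\|\xi\|_1\le\sqrt k\,\|\xi\|_2\le\sqrt k\,\|v\|_2\le k|v_q| .
\]
Put $b_{g+1}=a_q$, and take $t=\xi/v_q$ as the last column, or $t=0$ if $v_q=0$. Then
$v=E\sigma(b)$, $\sum_jt_j=0$ and $\|t\|_1\le k$. So appending all such columns $t$ to the
previous rule gives a balanced rule with $g+1$ nodes that covers $\sigma$. For $p=1$ the
matrix just built belongs to the twin rule.

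For a twin shared by a layer, choose $q$ to maximize $|v_q|$ over the whole layer. The
displayed bound still holds on each block, so \eqref{eq:rebuild} holds. The induction
in Lemma~\ref{lem:inst} uses nothing else about $D_i$ and $E_i$ on hidden layers.

\medskip
For the lower bounds, let a balanced rule with column sums $n_1,\dots,n_r$ cover
$\sigma$. Summing the coordinates of $\sigma(a)=E\sigma(b)$ shows that for every $a\in\R^k$
there are $b_l\in[\min_ja_j,\max_ja_j]$ with
\begin{equation}
\label{eq:sum}
\sum_{j=1}^k\sigma(a_j)=\sum_{l=1}^rn_l\,\sigma(b_l).
\end{equation}
We write $n(U)=\sum_{l\in U}n_l$ for $U\subseteq\{1,\dots,r\}$.

\paragraph{Part (ii).}
Sufficiency is part (i) with $p=1$. Conversely, \eqref{eq:sum} with $r=1$ and $n_1=k$,
for all $k$, is the WIVP. Suppose $\sigma$ takes values of both signs. By the WIVP, its
range contains all rational convex combinations of two such values. So the closure of
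the range contains $c$ and $-c$ for some $c>0$. Let $C$ bound the entries of the one-node
rule for $k=2$. Covering and \eqref{eq:sum} give
$|\sigma(a_1)|\le C\,|\sigma(a_1)+\sigma(a_2)|/2$ for all $a_1,a_2$. Letting
$\sigma(a_1)\to c$ and $\sigma(a_2)\to-c$ gives a contradiction.

\paragraph{Part (iii).}
By symmetry, assume that the right limit $\beta$ of $\sigma$ at $c$ differs from
$\sigma(c)$. Fix $m\in\{0,\dots,k\}$. Apply \eqref{eq:sum} with $m$ of the $a_j$ equal to
$c+\epsilon$ and the rest equal to $c$. Along some sequence $\epsilon\downarrow0$, the set
$U=\{l:b_l>c\}$ is constant. In the limit,
\[
m\beta+(k-m)\sigma(c)=n(U)\beta+(k-n(U))\sigma(c),
\]
so $n(U)=m$. The $2^r$ subsets thus have at least $k+1$ different sums, and
$2^r\ge k+1$.

\paragraph{Part (iv).}
For each positive integer $m$, apply \eqref{eq:sum} with $a_j=m+j$. Then
$\lfloor b_l\rfloor=m+f(l)$ for some map $f:\{1,\dots,r\}\to\{1,\dots,k\}$. One map $f$
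occurs for infinitely many $m$, and for those $m$,
\[
\sum_{j=1}^k\big(1-n(f^{-1}(j))\big)\,2^{(m+j)^2}=0 .
\]
If some coefficient were non-zero, the term with the largest such $j$ would dominate as
$m\to\infty$. So $n(f^{-1}(j))=1$ for all $j$. Hence $f$ is onto, and $r\ge k$. \qed

\end{document}
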